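\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\risk}{\operatorname{risk}_P}

\title{Optimal PAC Bounds Without Martingale Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation invariant predictor with optimal leave-one-out error becomes an optimal PAC
learner once it is averaged over prefixes of the training sample. This theorem of Aden-Ali,
Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23} underlies many sharp sample complexity
bounds for problems where uniform convergence fails. Its known proofs pass through the total
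online loss, which they analyze with two martingales running in opposite directions of time.

We give a simpler proof that bounds an exponential moment of the cumulative risk directly.
It is a single induction, whose step uses the Cauchy--Schwarz inequality once and
exchangeability once. The assumptions and the predictor are unchanged, and the constant is
slightly smaller.
\end{abstract}

\section{Introduction}\label{sec:intro}

In statistical learning it is often much easier to control the risk on average than with high
probability. Consider realizable prediction, where a learner sees an i.i.d.\ sample
$S=((X_1,Y_1),\dots,(X_n,Y_n))$ from a distribution $P$ whose labels are given by an unknown
member of a class $\mathcal H$. The learner returns a function $\hf(\cdot;S)$, which is judged by
its risk
\[
  \E_{(X,Y)\sim P}\bigl[\ell(\hf(X;S),Y)\bigr]
\]
under a loss $\ell$ with values in $[0,1]$. A PAC bound is a bound on the risk that fails with
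probability at most $\delta$ over $S$.

The classical route to a bound in expectation is the leave-one-out argument. Suppose that every
realizable sample satisfies
\[
  \sum_{i=1}^n \ell\bigl(\hf(x_i;S^{-i}),y_i\bigr)\le M_n,
\]
where $S^{-i}$ omits the $i$th point. By exchangeability, the expected risk after $n-1$
observations is then at most $M_n/n$. For a binary class of VC dimension $d$, the one-inclusion
graph algorithm of Haussler, Littlestone, and Warmuth \cite{HLW94} achieves $M_n=d$. Warmuth
\cite{War04} conjectured that this algorithm also satisfies the optimal PAC bound, but this turned
out to be false in general \cite{ACSZ23neg}.

Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23} found a general remedy. If $\hf$
is permutation invariant and is trained on each of the prefixes of $S$ of lengths
$n/4,\dots,n-1$, then with probability at least $1-\delta$ the resulting hypotheses have average
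risk
\[
  O\left(\frac{M_n}{n}+\frac1n\log\left(\frac1\delta\right)\right).
\]
Their proof first establishes Chernoff bounds for the upper and lower tails of adapted sums. One
of these, applied in the natural filtration, compares the cumulative risk with the total online
loss. The other, applied in a reverse filtration built from a random permutation, compares the
total online loss with $M_n$. A union bound joins the two estimates, and their two parameters are
tuned numerically.

Our contribution is a proof of this theorem (Theorem~\ref{thm:main}) that does not need the
intermediate quantity. Let $G_t$ be the exponential moment of the risk still to come, given the
first $t$ observations. We show that
\begin{equation}\label{eq:intro}
  \E\, G_t^2\le\left(1+\frac{cM_n}{t+1}\right)\E\, G_{t+1}^2
\end{equation}
for an absolute constant $c$, multiply over $t$, and apply Markov's inequality. This has the
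following advantages.
\begin{enumerate}
\item \textbf{No martingale inequalities.} The sum of the online losses never appears, so neither
  of its tails has to be estimated. Both Chernoff bounds and the union bound disappear.
\item \textbf{No reverse filtration.} We never condition on an unordered sample or reveal a
  random permutation. Exchangeability enters only by swapping two observations inside an ordinary
  expectation, as it does in the classical bound on the expected risk.
\item \textbf{No numerical tuning.} There is one parameter, which is chosen in closed form. It
  gives the constant $\frac43(2+\log4)<4.52$.\footnote{All logarithms are natural.}
\end{enumerate}

Section~\ref{sec:results} states the theorem and its standard consequences, and
Section~\ref{sec:related} discusses earlier work. The proof is in Section~\ref{sec:proof} and
relies on none of the works that we cite.

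\section{Main results}\label{sec:results}

\subsection{Notation}

We work in the setting of \cite{ACSZ23}. Instances lie in $\mathcal X$, labels lie in
$\mathcal Y$, and a sample is a finite sequence of points of $\mathcal X\times\mathcal Y$. We
write $Z_i=(X_i,Y_i)$ for the $i$th point of a random sample $S$, $S_{\le t}$ for its first $t$
points, and $S^{-i}$ for what remains after deleting the $i$th point. A predictor $\hf$ assigns a
label $\hf(x;S)$ to each instance $x$ and nonempty sample $S$. Given a loss
$\ell:\mathcal Y\times\mathcal Y\to[0,1]$, the risk of $f:\mathcal X\to\mathcal Y$ is
$\risk(f)=\E_{(X,Y)\sim P}[\ell(f(X),Y)]$. As usual, $\ell(\hf(x;S),y)$ is taken to be jointly
measurable in $(S,x,y)$.

A sample is \emph{realizable} by $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ if one member of
$\mathcal H$ agrees with all of its labels. A distribution $P$ is realizable if $Y=f^*(X)$ almost
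surely for some $f^*\in\mathcal H$. We use this only through the fact that samples from $P$ are
then almost surely realizable.

\subsection{Assumptions}

The two conditions on the predictor are those of \cite{ACSZ23}.

\begin{assumption}[Bounded leave-one-out error]\label{as:loo}
There is a nondecreasing sequence $(M_k)$ such that every realizable sample
$S=((x_i,y_i))_{i=1}^k$ with $k\ge2$ satisfies
\[
  \sum_{i=1}^k\ell\bigl(\hf(x_i;S^{-i}),y_i\bigr)\le M_k .
\]
\end{assumption}

\begin{assumption}[Symmetry]\label{as:sym}
For every $x$ and $S$, reordering the points of $S$ does not change $\hf(x;S)$.
\end{assumption}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a class, let $\ell$ be a loss with values in
$[0,1]$, and let $\hf$ satisfy Assumptions~\ref{as:loo} and~\ref{as:sym}. Let $P$ be realizable,
let $n$ be a positive multiple of $4$, and let $\delta\in(0,1)$. With probability at least
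$1-\delta$ over $S\sim P^n$,
\[
  \frac{4}{3n}\sum_{t=n/4}^{n-1}\risk\bigl(\hf(\cdot;S_{\le t})\bigr)
  \le 4.52\left(\frac{M_n}{n}+\frac1n\log\left(\frac1\delta\right)\right).
\]
\end{theorem}

This contains \cite[Theorem~2.1]{ACSZ23}, which is the same statement with $4.82$ in place of
$4.52$ and $\log(2/\delta)$ in place of $\log(1/\delta)$.

\subsection{Classification and bounded regression}\label{ssec:applications}

The hypotheses in Theorem~\ref{thm:main} can be merged into one by voting or by averaging. This
step is taken from \cite{ACSZ23}, and we recall it in Appendix~\ref{app:aggregation}.

\begin{corollary}\label{cor:aggregation}
In the setting of Theorem~\ref{thm:main}, consider the hypotheses $\hf(\cdot;S_{\le t})$ for
$n/4\le t<n$. With probability at least $1-\delta$:
\begin{enumerate}
\item if $\mathcal Y$ is finite and $\ell$ is the $0/1$ loss, their plurality vote has risk at
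  most $9.04\,(M_n+\log(1/\delta))/n$;
\item if $\mathcal Y=[0,1]$ and $\ell$ is the absolute loss, their average has risk at most
  $4.52\,(M_n+\log(1/\delta))/n$.
\end{enumerate}
\end{corollary}

For instance, for a binary class of VC dimension $d$, the one-inclusion graph algorithm satisfies
both assumptions with $M_n=d$ \cite{HLW94}, so the first part gives the optimal PAC rate. The
bounds of \cite{ACSZ23} for multiclass classification, partial hypothesis classes, and bounded
regression follow in the same way from the leave-one-out predictors described there.

\section{Related work}\label{sec:related}

\paragraph{From leave-one-out error to PAC bounds.}
The closest work is \cite{ACSZ23}, to which the theorem and the averaging scheme are due. Its
proof combines the online-to-batch conversion of Littlestone \cite{Lit89}, a reverse martingale
argument similar to that of Wu, Heidari, Grama, and Szpankowski \cite{WHGS22}, and the observation
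of Haussler, Littlestone, and Warmuth \cite{HLW94} that discarding short prefixes removes a
logarithm. Dughmi, Kalayci, and York \cite{DKY25} gave a streamlined account of that proof and an
agnostic analogue. Mathiasen, Qian, and Zhivotovskiy \cite{MQZ26} added variance control to obtain
an optimal agnostic learner. Both papers keep the forward and reverse martingales, as does every
other proof that we know of. Recent applications of the theorem include multiclass and list
learning \cite{Pab26} and adversarially robust learning \cite{Mon26}.

Our proof rests on the same two facts as these martingales: the loss on the next observation is an
unbiased estimate of the risk, and it is also one of the terms of a leave-one-out sum. Earlier
proofs turn each fact into a separate concentration statement about the whole sequence. We use
both within a single time step. Lemma~\ref{lem:loo} below is the classical exchangeability
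argument \cite{HLW94} with a symmetric weight inserted.

\paragraph{Other optimal PAC learners.}
The optimal rate for binary classification was first attained by Hanneke \cite{Han16}, following
Simon \cite{Sim15}. It is also attained by bagging \cite{Lar23} and by a majority of three
consistent classifiers \cite{RZ26}. These results concern votes of empirical risk minimizers in a
VC class, and they do not cover the general predictors and losses of Theorem~\ref{thm:main}.

\paragraph{Exponential moments through $L_2$ estimates.}
Our recursion for $G_t$ is the discrete Feynman--Kac formula. Bounding such a recursion in $L_2$
is the standard approach to Chernoff bounds for Markov chains; see Gillman \cite{Gil98}, Lezaud
\cite{Lez98}, and the recent short account of Kachaiev \cite{Kac26}. We borrow this strategy. Here
the chain is the growing unordered sample, and the leave-one-out bound takes over the role of the
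spectral gap. The use of Cauchy--Schwarz to compare exponential moments of dependent sums at the
price of a square root is also classical, and appears in the decoupling inequality of de la
Pe\~na \cite{dlP94}. What we believe to be new is the one-step inequality \eqref{eq:intro} and the
proof of Theorem~\ref{thm:main} that it gives.

\section{Proof of main result}\label{sec:proof}

Throughout this section, $\hf$ satisfies Assumptions~\ref{as:loo} and~\ref{as:sym}, and
$S=(Z_1,\dots,Z_n)\sim P^n$ for a realizable $P$. Let $\E_t$ denote integration over
$Z_{t+1},\dots,Z_n$ with $Z_1,\dots,Z_t$ held fixed. For $1\le t<n$, put
\[
  L_t=\ell\bigl(\hf(X_{t+1};S_{\le t}),Y_{t+1}\bigr),
  \qquad
  R_t=\E_t L_t=\risk\bigl(\hf(\cdot;S_{\le t})\bigr).
\]

The idea is to look ahead. The risk accumulated before time $t$ depends on the order of the first
$t$ observations, but the risk still to come does not. Its conditional exponential moment is
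therefore a symmetric function, and the leave-one-out argument remains valid under any
nonnegative symmetric weight.

\begin{lemma}[Weighted leave-one-out bound]\label{lem:loo}
If $1\le t<n$ and $W\ge0$ is a bounded symmetric function of $Z_1,\dots,Z_{t+1}$, then
\[
  \E[WL_t]\le\frac{M_n}{t+1}\,\E W .
\]
\end{lemma}

\begin{proof}
Let $i\le t+1$. Swapping $Z_i$ and $Z_{t+1}$ changes neither $W$ nor the law of $S$. By
Assumption~\ref{as:sym}, it turns $L_t$ into the $i$th leave-one-out loss of $S_{\le t+1}$.
Summing over $i$ and using Assumption~\ref{as:loo},
\[
  (t+1)\,\E[WL_t]
  =\E\left[W\sum_{i=1}^{t+1}\ell\bigl(\hf(X_i;(S_{\le t+1})^{-i}),Y_i\bigr)\right]
  \le M_n\,\E W. \qedhere
\]
\end{proof}

This lemma concerns the loss $L_t$, while the theorem concerns the risk $R_t$. Cauchy--Schwarz
trades one for the other, and this is why the induction below tracks a second moment.

\begin{lemma}[Exponential moment of the cumulative risk]\label{lem:mgf}
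For all integers $1\le m<n$ and all $\lambda\in(0,1/2)$,
\[
  \E\exp\left(\lambda\sum_{t=m}^{n-1}R_t\right)
  \le\exp\left(\frac{\lambda}{1-2\lambda}\,M_n\log\frac nm\right).
\]
\end{lemma}

\begin{proof}
Define
\[
  G_n=1,\qquad G_t=e^{\lambda R_t}\,\E_tG_{t+1}\quad\text{for } t=n-1,\dots,m.
\]
Unrolling the recursion gives $G_t=\E_t\exp(\lambda\sum_{s=t}^{n-1}R_s)$, so the quantity to be
bounded is $\E G_m$. Each $G_t$ is a bounded symmetric function of $Z_1,\dots,Z_t$. Indeed, $R_t$
is symmetric by Assumption~\ref{as:sym}, and integrating out one argument of the symmetric
function $G_{t+1}$ leaves a symmetric function of the others.

Let $c=2\lambda/(1-2\lambda)$. Since $0\le L_t\le1$, the weight $1-2\lambda L_t$ is positive, and
Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
  G_t^2
  \le e^{2\lambda R_t}\;\E_t[1-2\lambda L_t]\;\E_t\left[\frac{G_{t+1}^2}{1-2\lambda L_t}\right]
  \le\E_t\bigl[(1+cL_t)\,G_{t+1}^2\bigr].
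\end{equation}
The second inequality holds because $\E_t[1-2\lambda L_t]=1-2\lambda R_t\le e^{-2\lambda R_t}$ and
$\frac1{1-2\lambda L_t}=1+\frac{2\lambda L_t}{1-2\lambda L_t}\le1+cL_t$. Take expectations in
\eqref{eq:cs} and apply Lemma~\ref{lem:loo} with $W=G_{t+1}^2$ to get
\[
  \E\,G_t^2\le\left(1+\frac{cM_n}{t+1}\right)\E\,G_{t+1}^2 .
\]
Starting from $G_n=1$, and using $1+u\le e^u$ and $\sum_{t=m}^{n-1}\frac1{t+1}\le\log\frac nm$, we
conclude that
\[
  (\E G_m)^2\le\E\,G_m^2\le\exp\left(cM_n\log\frac nm\right).
\]
The lemma follows by taking square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:mgf} with $m=n/4$ and $\lambda=1/(2+\log4)$. Then
$\lambda/(1-2\lambda)=1/\log4$, so the bound in the lemma equals $e^{M_n}$. By Markov's
inequality, with probability at least $1-\delta$,
\[
  \sum_{t=n/4}^{n-1}R_t\le(2+\log4)\left(M_n+\log\left(\frac1\delta\right)\right).
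\]
Multiply by $4/(3n)$ and note that $\frac43(2+\log4)<4.52$.
\end{proof}

\begin{remark}
Other ranges of prefixes need no further work. For any $1\le m<n$ and $\varepsilon>0$,
Lemma~\ref{lem:mgf} with $2\lambda=\varepsilon/(1+\varepsilon)$ and Markov's inequality show
that, with probability at least $1-\delta$,
\[
  \sum_{t=m}^{n-1}R_t
  \le(1+\varepsilon)\,M_n\log\frac nm
  +2\left(1+\frac1\varepsilon\right)\log\left(\frac1\delta\right).
\]
Up to the factor $1+\varepsilon$, the first term is the classical bound on the expectation of the
left side.
\end{remark}

\appendix

\section{Proofs from Section~\ref{ssec:applications}: Classification and bounded regression}
\label{app:aggregation}

\begin{proof}[Proof of Corollary~\ref{cor:aggregation}]
If the plurality vote errs at $(x,y)$, then some other label receives at least as many votes as
$y$, so at least half of the hypotheses err there. The $0/1$ loss of the vote is therefore at most
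twice the average of their losses at every point. In the regression case, convexity shows that the
absolute loss of the average is at most the average of the absolute losses. Both claims follow by
integrating with respect to $P$ and applying Theorem~\ref{thm:main}.
\end{proof}

\end{document}
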